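\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\LL{\mathcal L}
\def\eps{\varepsilon}
\def\imag{\mathop{\rm Im}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{From $H^\infty$ stability to BIBO and $L^p$ stability for systems with incommensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper compares notions of input--output stability for transfer functions $G$ that are quotients of quasi-polynomials. The finitely many delays are arbitrary, and the poles may approach the imaginary axis at any rate. It is shown that if $G\in H^\infty$, then $(s+1)^{-\beta}G$ is BIBO stable for $\beta>1/2$, and $L^p$ stable for $\beta\ge|1/2-1/p|$ when $1<p<\infty$. Neither threshold can be lowered. For delays spanning a space of dimension at most $r$ over the rationals, the best threshold is found when $p\le 4/3$ or $p\ge4$: it is $1/r$ times the Bochner--Riesz index in $r+1$ dimensions. It is deduced that a system with commensurate delays is BIBO stable if and only if $G$ lies in $H^\infty$ and is uniformly continuous on the imaginary axis. This criterion fails for two independent delays.
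\end{abstract}

\noindent {\bf 2020 Subject Classification:} 03C64, 30H10, 34K40, 42A45, 93C43, 93D25

\section{Introduction}

A linear time-invariant system has finite gain on $L^2(0,\infty)$ precisely when its transfer function lies in $H^\infty$, the space of bounded analytic functions on the right half-plane $\CC_+$. Alajyan and Partington \cite{AP} showed that this condition also governs a family of weighted $L^2$ spaces. They used it to analyse retarded delay systems, and observed that neutral systems are more delicate. Here we ask what $H^\infty$ stability of a delay system implies about stability on $L^p$, and especially about bounded-input bounded-output (BIBO) stability. For general transfer functions even a rapid decay at infinity does not give BIBO stability: $(s+1)^{-n}e^{-1/s}$ is discontinuous at $0$ for every $n$.

By a {\em delay system} we mean a meromorphic function
\begin{equation}\label{eq:G}
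G(s)=\frac{U(s)}{D(s)}=\frac{\sum_k U_k(s)e^{-s\tau_k}}{\sum_k D_k(s)e^{-s\tau_k}},
\end{equation}
where the sums are finite, $U_k$ and $D_k$ are complex polynomials, $\tau_k\ge0$ and $D\not\equiv0$. It is the transfer function of the equation
\[
\sum_k D_k(d/dt)\,y(t-\tau_k)=\sum_k U_k(d/dt)\,u(t-\tau_k).
\]
Its {\em rank} is the dimension of the span of the $\tau_k$ over $\QQ$. Thus the delays are commensurate when the rank is at most $1$.

The difficult systems are those with poles approaching the imaginary axis. For a single delay their $H^\infty$ and BIBO stability was studied by Partington and Bonnet \cite{PB}, and a BIBO test deciding further cases was given by Abusaksaka and Partington \cite{AbP}. For commensurate delays, conditions for $H^\infty$ stability have been derived from asymptotic expansions of the chains of poles \cite{BFP,NB}. Related BIBO questions for hyperbolic systems are treated in \cite{SW}. When the delays are incommensurate the poles need not form chains, and their distances from the axis depend on Diophantine properties of the delays. Our estimates need no information about these properties.\\

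For $1\le p\le\infty$ and $r\ge1$ put
\begin{equation}\label{eq:gamma}
\rho=\Big|\frac12-\frac1p\Big|,\qquad
\gamma_r(p)=\rho-\frac1r\min\Big(\rho,\frac12-\rho\Big).
\end{equation}
The main result, Theorem \ref{thm:main}, states that if $G$ has rank at most $r$ and $\alpha,\beta\ge0$ satisfy $\alpha+\beta>\gamma_r(p)$, then
\[
(s+1)^\alpha G\in H^\infty\quad\Longrightarrow\quad (s+1)^{-\beta}G\ \hbox{ is $L^p$ stable}.
\]
In particular, every delay system in $H^\infty$ that decays like $|s|^{-\alpha}$ with $\alpha>1/2$ has an integrable impulse response.

In Section \ref{sec:sharp} we show that $\gamma_r(p)$ cannot be lowered when $\rho\ge1/4$. In that range $r\gamma_r(p)=(r+1)\rho-\frac12$, which is the Bochner--Riesz index for $\RR^{r+1}$. If the rank is unrestricted, then the best threshold is $\rho$, for every $p$. We do not determine it for a fixed rank $r\ge2$ when $0<\rho<1/4$. In Section \ref{sec:comm} we deduce a necessary and sufficient condition for BIBO stability, valid for all systems \eqref{eq:G} with commensurate delays.

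The key step, in Section \ref{sec:poles}, is that the real parts of the poles near the axis, up to height $N$, have only $O(N^\eps)$ different orders of magnitude. We prove this with the counting method of Bombieri, Pila and Wilkie \cite{BP,PW}, which Habegger \cite{Hab} has applied to rational points lying close to a definable set. We then combine Dirichlet's approximation theorem with the method used by Fefferman and C\'ordoba \cite{Fef,Cor} to prove the Carleson--Sj\"olin theorem \cite{CS}.\\

We call $F\in H^\infty$ {\em $L^p$ stable} if $\|\LL^{-1}(F\LL u)\|_p\le C\|u\|_p$ for all $u\in L^2\cap L^p(0,\infty)$, where $\LL$ is the Laplace transform. By shift invariance this says that $F(i\omega)$ lies in the space $M_p$ of Fourier multipliers of $L^p(\RR)$. Recall that $M_p=M_{p'}$, where $1/p+1/p'=1$. BIBO stability is the case $p=\infty$, and holds exactly when $F$ is the Laplace transform of a finite measure. For $F\in H^\infty$ and $\alpha\ge0$, the Phragm\'en--Lindel\"of principle shows that $(s+1)^\alpha F\in H^\infty$ if and only if $F(i\omega)=O(|\omega|^{-\alpha})$. We write $\hat f(\omega)=\int f(t)e^{-i\omega t}\,dt$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants may depend on the system and on exponents such as $\alpha$, $\beta$, $p$ and $\eps$.

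\section{Poles near the imaginary axis}\label{sec:poles}

\subsection{Orders of magnitude at integer points}

The word {\em definable} refers to the o-minimal structure $\RR_{\rm an}$ \cite{vdD86,vdD}. Its sets are obtained by Boolean operations, products and projections from the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. A function is definable if its graph is, and $\CC$ is identified with $\RR^2$. Limits and derivatives of definable functions are definable; we give a function the value $0$ where it would otherwise be undefined. Besides cell decomposition, we use the following facts, in which $y$ is a vector of parameters.

\begin{enumerate}[({D}1)]
\item The finite fibres of a definable set have bounded cardinality. If $f(y,t)$ is real and definable, then for each $y$ the line splits into boundedly many points and intervals on which $f(y,\cdot)$ is monotone \cite[Ch.~3]{vdD}.
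\item (Preparation \cite{LR,DS}.) The domain of a real definable function $f(y,t)$ is a finite union of definable sets, on each of which $t\ne\theta(y)$ and
$|f(y,t)|\asymp |a(y)|\,|t-\theta(y)|^e$, for some definable $a$, $\theta$ and some $e\in\QQ$.
\item (Parametrization \cite{PW}.) Let $X_y\subset(-1,1)^n$ be a definable family of sets of dimension less than $n$, and let $b\ge1$. Then each $X_y$ is covered by the images of boundedly many $C^b$ maps $(0,1)^{n-1}\to(-1,1)^n$, whose derivatives of order at most $b$ are bounded independently of $y$.
\end{enumerate}

By the {\em order of magnitude} of a number $z\ne0$ we mean $\lfloor\log_2|z|\rfloor$.

\begin{thm}\label{thm:orders}
Let $f:\RR^m\times\RR^n\to\RR$ be definable and let $\eps>0$. There is a constant $C$ such that, for every $y\in\RR^m$ and every integer $N\ge2$, the nonzero values of $f(y,\cdot)$ on $\ZZ^n\cap[-N,N]^n$ have at most $CN^\eps$ orders of magnitude.
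\end{thm}

\begin{proof}
We use induction on $n$, for all $m$ and $\eps$ at once. The case $n=0$ is trivial, and we may suppose that $N$ is large. Write $x=(x',x_n)$. By (D2) it is enough to consider integer points at which
\[
|f(y,x)|\asymp |a(y,x')|\,|x_n-\theta(y,x')|^e .
\]
Choose $d$ so large that $\binom{d+n}{n}>3b^{n-1}$, where $b=\lceil(2d+1)n/\eps\rceil$.

If $|x_n-\theta|>2N$, then $|f|\asymp|a||\theta|^e$, and the induction hypothesis applies to this function of $(y,x')$. If $N^{-2d-1}\le|x_n-\theta|\le2N$, then the hypothesis for $a$ leaves $O(N^\eps\log N)$ orders of magnitude.

We claim that the remaining points, where $|x_n-\theta|<N^{-2d-1}$, lie on $O(N^\eps)$ algebraic hypersurfaces of degree at most $d$. Here we follow the auxiliary polynomial argument of \cite{Wil}. Scale the graph of $\theta(y,\cdot)$ by $1/(4N)$ and apply (D3) to its part in $(-1,1)^n$, with $N$ as a further parameter. Cut the domain of each resulting map $\varphi$ into $O(N^\eps)$ cubes of side at most $N^{-\eps/n}$, and fix one cube.

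There are more than $N^{d\binom{d+n}{n}}$ polynomials $P$ in $n$ variables, of degree at most $d$, with integer coefficients in $[0,N^d]$. At the centre of the cube, $P\circ\varphi$ has at most $b^{n-1}$ Taylor coefficients of order less than $b$, each of size $O(N^d)$. The vectors of these coefficients therefore lie in $O(N^{(2d+1)b^{n-1}})$ boxes of side $N^{-d-1}$. By the choice of $d$, two polynomials give the same box. Let $P\ne0$ be their difference. On the cube, Taylor's theorem gives
\[
|P\circ\varphi|\lesssim N^{-d-1}+N^{d}N^{-b\eps/n}\lesssim N^{-d-1}.
\]
If $x\in\ZZ^n$ and $x/(4N)$ is within $N^{-2d-1}$ of the image of the cube, it follows that $|P(x/(4N))|\lesssim N^{-d-1}$. This value is an integer multiple of $(4N)^{-d}$, so it is zero. The claim is proved.

Finally, the hypersurfaces of degree at most $d$ form a semialgebraic family, indexed by their coefficient vectors $c\ne0$. Cell decomposition splits this family into finitely many parts, for each of which the deletion of some coordinate of $x$ is injective on every fibre. On such a part $f$ is a definable function of $(y,c)$ and the other $n-1$ coordinates. By induction each hypersurface contributes $O(N^\eps)$ orders of magnitude, uniformly in $(y,c)$. The total is $O(N^{2\eps})$, and $\eps$ is arbitrary.
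\end{proof}

\subsection{Local estimates for the transfer function}\label{sec:local}

Let $G=U/D$ have rank at most $r$. We can write $\tau_k=\sum_{l=1}^r n_{kl}h_l$ with $n_{kl}\in\ZZ$ and $h_l>0$, and we choose the unit of time so that $h_1=2\pi$. For $v\in\RR$, $\theta=(\theta_2,\dots,\theta_r)\in[-22\pi,22\pi]^{r-1}$ and $|\zeta|\le10$, let
\[
D_{v,\theta}(\zeta)=\sum_k D_k(iv+\zeta)\exp\Big(-\zeta\tau_k-i\sum_{l\ge2}n_{kl}\theta_l\Big),
\]
and define $U_{v,\theta}$ in the same way. These are definable functions of $(v,\theta,\zeta)$. If $j\in\ZZ$ and $\theta_l\equiv jh_l \pmod{2\pi}$ for $2\le l\le r$, then
\begin{equation}\label{eq:lift}
D_{j,\theta}(\zeta)=D(ij+\zeta),\qquad U_{j,\theta}(\zeta)=U(ij+\zeta).
\end{equation}
By (D1) there are definable functions $\zeta_1,\dots,\zeta_{n_0}$ of $(v,\theta)$ that list the zeros of $D_{v,\theta}$ in $|\zeta|\le10$ in lexicographic order, whenever these are finite in number. Unused places in the list are given the value $-1$, and we add $\zeta_0=-1$. In the situation of \eqref{eq:lift} we denote these numbers by $\zeta_\nu(j)$.

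Let $N\ge2$ be a power of $2$, and let $J$ be the set of integers in $[N,2N)$ or in $(-2N,-N]$. For $\sigma>0$ put
\[
\eta(\sigma)=\max_\delta\ \min(\sigma/\delta,\delta/\sigma),
\]
where $\delta$ runs over the nonzero values of $|\re\zeta_\nu(j)|$ with $j\in J$ and $0\le\nu\le n_0$. Note that $\eta(1)=1$.

\begin{cor}\label{cor:eta}
For every $\eps>0$ we have $\int_0^1\eta(\sigma)^{1/2}\,d\sigma/\sigma\lesssim N^\eps$.
\end{cor}

\begin{proof}
Take $\theta_l=jh_l-2\pi x_l\in[0,2\pi)$ with $x_l\in\ZZ$. Then $\re\zeta_\nu(j)$ is a definable function of the integer point $(j,x_2,\dots,x_r)$, which has size $O(N)$. By Theorem \ref{thm:orders} the numbers $\delta$ have $O(N^\eps)$ orders of magnitude. Each order of magnitude contributes $O(1)$ to the integral.
\end{proof}

We next show that the derivatives of $G$ are small except near the poles and at these scales. With the dependence on $\sigma$ understood, let
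\[
w_{j,\nu}(u)=\Big(1+\frac{(u-\imag\zeta_\nu(j))^2}{\sigma^2}\Big)^{-1},\qquad
W_j=\sum_{\nu=0}^{n_0}w_{j,\nu}.
\]

\begin{lem}\label{lem:local}
Suppose that $\alpha\ge0$ and $(s+1)^\alpha G\in H^\infty$. For $j\in J$, $|u|\le1$, $0<\sigma\le1$ and $4\le k\le6$ we have
\begin{equation}\label{eq:local}
\sigma^k|G^{(k)}(ij+\sigma+iu)|\lesssim N^{-\alpha}\eta(\sigma)^{1/2}\,W_j(u).
\end{equation}
If $\sigma=1$, this holds for $0\le k\le6$.
\end{lem}

\begin{proof}
The last assertion follows from Cauchy's estimates, since $w_{j,0}\ge1/2$ when $\sigma=1$.

For the first, we begin by reducing to a rational function of bounded degree. The translates of $U$ and $D$ span a finite-dimensional space of entire functions. Give it the supremum norm on the half-disc $|\zeta|\le10$, $\re\zeta\ge0$. For each function of norm $1$ we may choose a closed annulus $a-c\le|\zeta|\le a+c$, inside $8<|\zeta|<9$, on which it does not vanish. Nearby functions are bounded below on the same annulus and have the same number of zeros inside it. By compactness, finitely many annuli suffice, with a uniform lower bound and a uniform bound on the number of zeros, counted with multiplicity.

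Now $\|U(ij+\cdot)\|\lesssim N^{-\alpha}\|D(ij+\cdot)\|$. Hence $G_j(\zeta)=G(ij+\zeta)$ is $O(N^{-\alpha})$ on one of these annuli, and has boundedly many poles inside it. Let $R$ be the sum of its principal parts at these poles. Cauchy integrals over the two boundary circles show that $|G_j-R|\lesssim N^{-\alpha}$ for $|\zeta|\le a$, and $|R|\lesssim N^{-\alpha}$ for $|\zeta|\ge a$. Thus the $H^\infty$ norm of $R$ satisfies $\|R\|_\infty\lesssim N^{-\alpha}$.

We now use a known Bernstein-type argument (compare \cite{BE,Bar}). Let $B(\zeta)=\prod_\lambda(\zeta+\overline\lambda)/(\zeta-\lambda)$, where $\lambda$ runs over the poles of $R$ with multiplicity. These have negative real part, and $R/B$ and $R/B^2$ are bounded and analytic in the left half-plane. So for $\zeta\in\CC_+$, Cauchy's theorem gives
\[
R'(\zeta)=-\frac1{2\pi}\int_{\RR}R(it)\Big(\frac{1-B(\zeta)\overline{B(it)}}{\zeta-it}\Big)^2dt .
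\]
By Poisson's formula,
\[
|R'(\zeta)|\le\|R\|_\infty\frac{1-|B(\zeta)|^2}{2\re\zeta}
\le\|R\|_\infty\sum_\lambda\frac{2|\re\lambda|}{|\zeta-\lambda|^2}.
\]
It follows that $\sigma|G_j'(\sigma+iu)|\lesssim N^{-\alpha}\eta(\sigma)$ for $0<\sigma\le2$ and $|u|\le2$; the term $G_j-R$ is accounted for by $\delta=1$. Cauchy's estimates on discs of radius $\sigma/2$ then bound the left side of \eqref{eq:local} by $CN^{-\alpha}\eta(\sigma)$.

For a second bound, let $d$ be the distance from $\sigma+iu$ to the set consisting of $-1$ and the poles of $R$, so that $\sigma\le d\le3$. On the disc of radius $d/2$ about $\sigma+iu$ each factor of $B$ has modulus at most $3$. Also $|R|\le\|R\|_\infty\max(1,|B|)$ by the maximum principle. Thus $|G_j|\lesssim N^{-\alpha}$ on that disc, and the left side of \eqref{eq:local} is at most $CN^{-\alpha}(\sigma/d)^4$. Since $(\sigma/d)^2\le W_j(u)$, the geometric mean of the two bounds gives the result.
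\end{proof}

\section{Stability on $L^p$ spaces}

\subsection{A multiplier estimate on $L^4$}

Call a finite complex sequence {\em $K$-monotone} if its index set can be cut into at most $K$ intervals, on each of which its real and imaginary parts are monotone. Its total variation is then at most $CK$ times its largest modulus. Given positive integers $q$ and $M$, we partition $\ZZ$ into {\em tiles}
\[
\{a+qMc+qn:\ 0\le n<M\},\qquad 0\le a<q,\quad c\in\ZZ .
\]
The following proof applies the method of \cite{Fef,Cor} to all the tiles at once.

\begin{prop}\label{prop:L4}
Let $J$ be a set of $N$ consecutive integers, $M$ a power of $2$, $10\le q\le10N/M$, $0<\sigma\le1$ and $K\ge1$. For $j\in J$ let $\phi_j$ be real numbers with $|\phi_j-\phi_{j'}|\le K$. Let $b_j\in C^2(\RR)$ be supported in $[-1,1]\cap[\phi_j-\sigma,\phi_j+\sigma]$, with $|b_j|\le1$ and $|b_j''|\le\sigma^{-2}$. Suppose that, as $j=j_0+qn$ runs through the part of any tile lying in $J$, the sequences
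\[
\Delta_j=\phi_{j+q}-2\phi_j+\phi_{j-q},\qquad b_j(v+\mu n),\qquad b_j''(v+\mu n)
\]
are $K$-monotone for all $v,\mu\in\RR$, the two end points being omitted from the first sequence. Then
\[
\Big\|\sum_{j\in J}b_j(\omega-j)\Big\|_{M_4}\le C_K\,(N/M)^{1/4}(\log 2M)^3 .
\]
\end{prop}

\begin{proof}
Constants in this proof depend only on $K$. The set $J$ meets at most $N/M+2q\lesssim N/M$ tiles.

{\em Step 1: blocks.} Give $j$ the type $(\pm,L)$, where $\pm$ is the sign of $\Delta_j$ (zero counting as positive), and $L$ is the least of $1,2,4,\dots,M$ for which $|\Delta_j|\ge\sigma/L^2$. If there is no such number, put $L=M$. Thus
\begin{equation}\label{eq:type}
|\Delta_j|\le4\sigma/L^2\ \hbox{ if }L>1,\qquad \pm\Delta_j\ge\sigma/L^2\ \hbox{ if }L<M .
\end{equation}
In each tile the points of a given type form $O(1)$ runs of consecutive points. We regard the end points as separate runs, of any type. At the cost of a factor $O(\log2M)$, we may therefore keep at most one run in each tile, all of the same type. Cut each run into consecutive blocks of $L$ points, the last possibly shorter. Write a block as $I=\{j_I+qn:0\le n<L_I\}$, and define its kernel by $\hat k_I(\omega)=\sum_{j\in I}b_j(\omega-j)$. For a Schwartz function $f$ let $y_I=k_I*f$.

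{\em Step 2: overlap.} If $\xi$ is in the support of the Fourier transform of $y_Iy_{I'}$, then there are $j\in I$ and $j'\in I'$ with
\[
|\xi-j-j'|\le2,\qquad |\xi-j-j'-\phi_j-\phi_{j'}|\le2\sigma .
\]
Fix $\xi$. There are at most five choices for $m=j+j'$ and $O(N/M)$ for the tile of $j$. There are then at most two for the tile of $j'$. Fix these too. If $L=M$, the pair $(I,I')$ is determined.

If $L<M$, consider $\phi_j+\phi_{m-j}$ as a function of the position $n$ of $j$ in its tile, on the interval where $j$ and $m-j$ lie in the two runs. Its second differences have one sign and modulus at least $2\sigma/L^2$. For $n_1<n_2<n_3$, its value at $n_2$ therefore differs from that of the chord over $[n_1,n_3]$ by at least $\sigma L^{-2}(n_2-n_1)(n_3-n_2)$. So it cannot lie in a given interval of length $4\sigma$ at three positions more than $2L$ apart. This leaves $O(1)$ pairs $(I,I')$.

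Each $\xi$ thus lies in $O(N/M)$ of the supports, and Plancherel's theorem gives
\begin{equation}\label{eq:reverse}
\Big\|\sum_I y_I\Big\|_4^4\lesssim\frac NM\sum_{I,I'}\|y_Iy_{I'}\|_2^2
=\frac NM\Big\|\sum_I|y_I|^2\Big\|_2^2 .
\end{equation}

{\em Step 3: kernels.} Let $\mu_I$ be the slope of the chord of $n\mapsto\phi_{j_I+qn}$ over the block, with $\mu_I=0$ if $L_I=1$. Then $|\mu_I|\le2K/L_I$, and by \eqref{eq:type} the sequence is within $\sigma$ of its chord. Hence
\[
2\pi|k_I(t)|=\Big|\int_{-2\sigma}^{2\sigma}\sum_{0\le n<L_I}b_{j_I+qn}(\phi_{j_I}+\mu_In+v)\,e^{in(q+\mu_I)t}e^{ivt}\,dv\Big| .
\]
Summing by parts in $n$, both directly and after two integrations by parts in $v$, we obtain
\begin{equation}\label{eq:kernel}
|k_I(\pm t)|\lesssim\frac{\sigma}{1+\sigma^2t^2}\min\Big(L_I,\frac1{|\sin((q+\mu_I)t/2)|}\Big)
\lesssim\sum_{H\le L_I}\Omega_{H,\mu_I}(t).
\end{equation}
Here $H$ runs over $1,2,4,\dots$, and $\Omega_{H,\mu}(t)=\sigma\Psi(\sigma t)F_H((q+\mu)t)$, where
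\[
F_H(x)=\sum_{|m|<H}\Big(1-\frac{|m|}H\Big)e^{imx},\qquad
\Psi(t)=\frac{\sin^2(t/2)}{t^2}+\frac{\cos^2(t/2)}{(t-\pi)^2}.
\]
We have used the facts that $\Psi(t)\gtrsim(1+t^2)^{-1}$, that $F_H\ge0$, and that $F_H\gtrsim H$ within $\pi/H$ of $2\pi\ZZ$.

The function $\hat\Psi$ is Lipschitz and supported in $[-1,1]$, and
\begin{equation}\label{eq:Omega}
\hat\Omega_{H,\mu}(\xi)=\sum_{|m|<H}\Big(1-\frac{|m|}H\Big)\hat\Psi\Big(\frac{\xi-mq-m\mu}\sigma\Big).
\end{equation}
For $|\mu|\le2K/H$, only the $O(1)$ values of $m$ with $|\xi-mq|\le2K+1$ contribute. Taking $\xi=0$ gives $\|\Omega_{H,\mu}\|_1\lesssim1$, and so $\|k_I\|_1\lesssim\log2M$.

{\em Step 4: a maximal function.} For $g\ge0$ in $L^2(\RR)$ we claim that
\begin{equation}\label{eq:max}
g^*:=\sum_{H\le M}\ \sup_{|\mu|\le2K/H}\Omega_{H,\mu}*g
\quad\hbox{satisfies}\quad\|g^*\|_2\lesssim(\log2M)^2\|g\|_2 .
\end{equation}
Fix $H$. The term $m=0$ of \eqref{eq:Omega} is bounded and independent of $\mu$. Let $S_\mu(\xi)$ be the sum of the terms with $2^a\le|m|<2^{a+1}$, and put $\hat g_\mu=S_\mu\hat g$. Integrating over $|\mu|\le2K/H$, we have, uniformly in $\xi$,
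\[
|S_0|\lesssim1,\qquad\int|S_\mu|^2d\mu\lesssim\sigma2^{-a},\qquad\int|\partial_\mu S_\mu|^2d\mu\lesssim2^a/\sigma .
\]
Since $\sup_\mu|g_\mu|^2\le|g_0|^2+2\int|g_\mu||\partial_\mu g_\mu|\,d\mu$, the Cauchy--Schwarz inequality and Plancherel's theorem give $\|\sup_\mu|g_\mu|\|_2\lesssim\|g\|_2$. Summation over $a$ and $H$ proves \eqref{eq:max}.

{\em Step 5: the square function.} Let $\Lambda_c\ge0$ be given by $\hat\Lambda_c(\xi)=(1-|\xi|/c)_+$, and put
\[
V(t)=(2F_{2L}-F_L)(qt)\,(2\Lambda_2-\Lambda_1)(t),\qquad f_I=(e^{ij_It}V)*f .
\]
As $q\ge10$, we have $\hat V(qn+u)=1$ for integers $|n|\le L$ and $|u|\le1$. Hence $y_I=k_I*f_I$.

The function $V$ is a fixed linear combination of four kernels $\Omega\ge0$ of integral $1$, with transforms supported in $\Sigma=\{qn+u:n\in\ZZ,\ |n|\le2L,\ |u|\le2\}$. The set $j_I+\Sigma$ meets $O(1)$ tiles, and contains $O(1)$ of the points $j_{I'}$ from each. So the Gram matrix of the functions $e^{ij_It}$ in $L^2(\Omega\,dt)$ has bounded norm. Therefore $\sum_I|(e^{ij_It}\Omega)*f|^2\lesssim\Omega*|f|^2$, and $\|\sum_I|f_I|^2\|_2\lesssim\|f\|_4^2$.

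Now $|y_I|^2\le\|k_I\|_1\,|k_I|*|f_I|^2$. By \eqref{eq:kernel} and \eqref{eq:max}, for $g\ge0$ in $L^2$,
\[
\int\sum_I|y_I|^2g\lesssim\log2M\int\sum_I|f_I|^2g^*\lesssim(\log2M)^3\|f\|_4^2\|g\|_2 .
\]
By duality this bounds the right side of \eqref{eq:reverse}. Restoring the logarithm lost in Step 1 completes the proof.
\end{proof}

\subsection{The general result}

\begin{thm}\label{thm:main}
Let $G$ be a delay system of rank at most $r$, let $1\le p\le\infty$, and let $\alpha,\beta\ge0$. If $(s+1)^\alpha G\in H^\infty$ and $\alpha+\beta>\gamma_r(p)$, then $(s+1)^{-\beta}G$ is $L^p$ stable. If moreover $\alpha+\beta>1/2$, it is the Laplace transform of a function in $L^1(0,\infty)$.
\end{thm}

\begin{proof}
We keep the notation of Section \ref{sec:local}. The change of time unit made there replaces $s+1$ by a multiple of $s+c$ with $c>0$, which does not affect the argument. Fix a piecewise polynomial $C^2$ function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\ZZ}\chi(u-j)=1$. Let $\chi_J(\omega)=\sum_{j\in J}\chi(\omega-j)$. We shall prove that
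\begin{equation}\label{eq:dyadic}
\|\chi_J(\omega)G(i\omega)\|_{M_p}\lesssim N^{-\alpha+\gamma_r(p)+\eps}\qquad(\eps>0).
\end{equation}

This suffices. On the support of $\chi_J$ the function $(1+i\omega)^{-\beta}$ agrees with a function of $M_1$ norm $O(N^{-\beta})$, so the pieces can be summed in $M_p$ over $N=2,4,8,\dots$. Each piece, including the remaining one with $|j|\le1$, is a compactly supported $C^2$ function and hence the transform of an integrable function. When $p=1$ these functions have a sum in $L^1(\RR)$. It vanishes for $t<0$ because $(s+1)^{-\beta}G\in H^\infty$.

The bound \eqref{eq:dyadic} is clear for $p=2$. By duality and the Riesz--Thorin theorem it remains to treat $p=1$ and $p=4$. Taylor's formula reads
\[
G(i\omega)=\sum_{k=0}^3\frac{(-1)^k}{k!}G^{(k)}(1+i\omega)+\frac16\int_0^1\sigma^4G^{(4)}(\sigma+i\omega)\,\frac{d\sigma}\sigma .
\]
Let $m(\omega)=\chi_J(\omega)\sigma^kG^{(k)}(\sigma+i\omega)$, where either $k=4$ and $0<\sigma\le1$, or $k\le3$ and $\sigma=1$. Put $E=N^{-\alpha}\eta(\sigma)^{1/2}$. By Corollary \ref{cor:eta} it is enough to show that
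\begin{equation}\label{eq:onescale}
\|m\|_{M_1}\lesssim EN^{1/2},\qquad \|m\|_{M_4}\lesssim EN^{(1-1/r)/4}(\log N)^3 .
\end{equation}

Since $\int W_j^2\lesssim\sigma$, Lemma \ref{lem:local} gives $\|m\|_2^2+\sigma^2\|m'\|_2^2\lesssim E^2N\sigma$. If $\hat g=m$, then
\[
\|g\|_1^2\le\int\frac{dt}{1+\sigma^2t^2}\int(1+\sigma^2t^2)|g(t)|^2\,dt\lesssim E^2N ,
\]
which is the first estimate.

For the second, write $m(\omega)=\sum_{\nu=0}^{n_0}\sum_{\ell\in\ZZ}\sum_{j\in J}b_j^{\nu,\ell}(\omega-j)$, where
\[
b_j^{\nu,\ell}(u)=\sigma^kG^{(k)}(ij+\sigma+iu)\,\chi(u)\,\frac{w_{j,\nu}(u)}{W_j(u)}\,
\chi\Big(\frac{u-\phi_j}\sigma\Big),\qquad \phi_j=\imag\zeta_\nu(j)+\ell\sigma .
\]
On the support of this function $w_{j,\nu}\asymp(1+\ell^2)^{-1}$. Everywhere we have $\sigma|w_{j,\nu}'|+\sigma^2|w_{j,\nu}''|\lesssim w_{j,\nu}$, and likewise for $W_j$. Lemma \ref{lem:local} therefore gives
\begin{equation}\label{eq:amp}
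|b_j^{\nu,\ell}|+\sigma^2|(b_j^{\nu,\ell})''|\lesssim E/(1+\ell^2).
\end{equation}

Let $M$ be the largest power of $2$ with $M^r\le N$. By Dirichlet's theorem there is an integer $1\le q_0\le M^{r-1}$ such that $\dist(q_0h_l,2\pi\ZZ)\le2\pi/M$ for $2\le l\le r$. Take $q=10q_0$. Along a tile $j=j_0+qn$, $0\le n<M$, we can then choose the point $(j,\theta)$ in \eqref{eq:lift} to be an affine function of $n$, with $|\theta_l|\le22\pi$.

Express $G(ij+\cdot)$ as $U_{j,\theta}/D_{j,\theta}$, with removable singularities filled in. Each of the three sequences in Proposition \ref{prop:L4} is now obtained by evaluating a fixed definable function at integers $n$. Its other arguments are $\sigma$, $\ell$, $v$, $\mu$ and the coefficients of the affine function. By (D1) the sequences are $K$-monotone, with $K$ depending only on $G$ and $\chi$. Also $|\phi_j-\phi_{j'}|\le20$. We apply the proposition for each $\nu$ and $\ell$, with the normalization supplied by \eqref{eq:amp}, and sum. This proves \eqref{eq:onescale}.
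\end{proof}

\begin{rem}{\rm
(i) By Cramer's rule the theorem applies to each entry of the transfer matrix of a finite system of delay equations. This includes the functions $(P(s)I+Q(s)e^{-sh}A)^{-1}$ of \cite{AP} when $A$ is a matrix, whatever the degrees of $P$ and $Q$. We make no assertion for infinite-dimensional $A$.

(ii) For $p<\infty$ the conclusion extends to $L^p(0,\infty,w(t)dt)$ for every nonincreasing weight $w$, and so to the Zen weights of \cite{AP}. Indeed, causality gives $\int_0^T|y|^p\le C^p\int_0^T|u|^p$ for all $T\le\infty$, and one integrates over the level sets of $w$.
}\end{rem}

\section{Sharpness of the exponents}\label{sec:sharp}

We now construct neutral systems whose poles sample a curved hypersurface in $r+1$ dimensions. The test applied to them is modelled on the classical necessary condition for Bochner--Riesz means \cite[Ch.~IX]{Stein}.

\begin{thm}\label{thm:sharp}
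Let $r\ge1$, $1\le p\le\infty$ and $0\le\gamma<\rho-\frac1r(\frac12-\rho)$.
\begin{enumerate}[(i)]
\item There is a delay system $G\in H^\infty$ of rank at most $r$ such that $(s+1)^{-\gamma}G$ is not $L^p$ stable.
\item If $r\ge2$, there is a delay system $G$ of rank at most $r$ such that $(s+1)^\gamma G\in H^\infty$, but $G$ is not $L^p$ stable.
\end{enumerate}
In both cases the coefficients are real and the denominator has no zeros in $\overline{\CC_+}$.
\end{thm}

\begin{proof}
{\em Step 1: the system.} Let $h_l=2\pi\cdot2^{(l-1)/r}$ and ${\bf h}=(h_2,\dots,h_r)$. A nonzero algebraic integer in $\QQ(2^{1/r})$ has norm of modulus at least $1$, so
\begin{equation}\label{eq:dioph}
\dist(m'\cdot{\bf h},2\pi\ZZ)\gtrsim|m'|^{1-r}\qquad(0\ne m'\in\ZZ^{r-1}).
\end{equation}
Take integers $n\ge1$ and $0\le k\le rn$, and put $\alpha=k/(rn)$. Define
\begin{align*}
\Phi(s)&=1+e^{-4\pi s}\sum_{l=2}^r\cosh sh_l,& X(s)&=1-e^{-4\pi s}\cosh sh_2,\\
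Y(s)&=1-s^2X(s)^{(r+1)n},& Z(s)&=1-s^2X(s)^{2rn}.
\end{align*}
If $r=1$ we take $X=0$, $k=0$ and $X^k=1$. Since $h_l<4\pi$, all four functions are quasi-polynomials with nonnegative delays. For small $\tau,\kappa>0$ let
\[
a=\frac{\kappa X^kY}{(s+\tau)^{20}},\qquad b=\frac{\kappa(YZ+s\Phi)}{(s+\tau)^{20}},\qquad
G=\frac{a}{(1-e^{-2\pi s})/(2\pi)+b}.
\]

At $s=ij$, $j\in\ZZ$, the four functions are real, with $X\ge0$ and $Y,Z\ge1$. Using these values, put $A_j=X^k/Z$, and for $j\ne0$ put
\[
\delta_j=\kappa j^{-20}YZ,\qquad\phi_j=-\kappa j^{-19}\Phi .
\]
Let $\delta_0=\kappa\tau^{-20}$ and $\phi_0=0$. For $j\ne0$ we have $(ij+\tau)^{-20}=j^{-20}(1+O(\tau/|j|))$ and $|\phi_j|\le r|j|\delta_j$. We may therefore fix $\tau<1$ so that, for all $j$,
\begin{equation}\label{eq:ab}
a(ij)=A_j\delta_j(1+e_j),\quad b(ij)=\delta_j(1+e_j')-i\phi_j,\quad |e_j|,|e_j'|\le\tfrac1{10}.
\end{equation}
Write $\langle j\rangle=1+|j|$. Then $\delta_j\ge\kappa\langle j\rangle^{-20}$. Also $A_j\lesssim\langle j\rangle^{-\alpha}$, because for $j\ne0$ we have $A_j=|j|^{-\alpha}z^\alpha/(1+z^2)$ with $z=|j|X^{rn}$.

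{\em Step 2: boundedness.} In this step constants are independent of $\kappa$. On $\overline{\CC_+}$ the functions $a,a',b,b'$ are $O(\kappa(1+|s|)^{-16})$. Write $s=ij+\zeta$ with $\re\zeta\ge0$ and $|\imag\zeta|\le1/2$, so that $|1-e^{-2\pi s}|\gtrsim\min(1,|\zeta|)$. Choose $C_1$ large and then $\kappa$ small.

If $|\zeta|\ge C_1\kappa\langle j\rangle^{-15}$, the first term of the denominator of $G$ is at least twice $b$ in modulus, and $|G(s)|\lesssim(1+|s|)^{-1}$. Otherwise the numerator and denominator differ from $a(ij)$ and $\zeta+b(ij)$ by
$O(\kappa^2\langle j\rangle^{-30})=O(\kappa\delta_j\langle j\rangle^{-10})$.
Since $|\zeta+b(ij)|\ge\delta_j/2$, the denominator does not vanish, and
\begin{equation}\label{eq:peak}
G(ij+\zeta)=\frac{a(ij)}{\zeta+b(ij)}+O(\langle j\rangle^{-10})
\qquad(|\zeta|\le C_1\kappa\langle j\rangle^{-15},\ \re\zeta\ge0).
\end{equation}
Thus $(s+1)^\alpha G\in H^\infty$. From now on the system is fixed.

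{\em Step 3: a set of frequencies.} Let $N$ be large, $\lambda=N^{1/r}$ and $\vartheta=\lambda^{-1/(2n)}$. The function
\[
\Theta(u,\theta)=u^{-19}\Big(1+\sum_{l=2}^r\cos\theta_l\Big)
\]
has nonsingular Hessian at $(1,0)$. Choose smooth bumps $\chi_0(u)\ge0$ and $\chi_1(\theta)\ge0$, positive at $1$ and $0$ respectively, with supports so small that the Hessian is nonsingular on their product. Extend $\chi_1$ with period $2\pi$ in each variable. Let $\psi\ge0$ be a nonzero smooth function supported in $[1,2]$, and let $\chi_2$ be the $2\pi$-periodic extension of $\psi(\cdot/\vartheta)$. Set
\[
c_j=\chi_0(j/N)\chi_1(j{\bf h})\chi_2(jh_2).
\]
For $r=1$ omit the last two factors and take $\vartheta=1$.

If $c_j\ne0$, then $Z\asymp1$ and $Y\asymp N/\lambda$ at $s=ij$; for $r\ge2$ this is because $X\asymp\vartheta^2$. Hence
\begin{equation}\label{eq:sizes}
A_j\asymp N^{-\alpha},\qquad\delta_j\asymp N^{-19}/\lambda,\qquad\phi_j=-\kappa N^{-19}\Theta(j/N,j{\bf h}).
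\end{equation}
Moreover $\sum_jc_j\asymp N\vartheta$. To see this for $r\ge2$, expand $\chi_1(\theta)\chi_2(\theta_2)$ in a Fourier series. Its constant term is $\asymp\vartheta$. For $0<|m'|\le\lambda$, \eqref{eq:dioph} and Poisson summation give $\sum_j\chi_0(j/N)e^{ijm'\cdot{\bf h}}=O(N\lambda^{-B})$ for every $B$. The terms with $|m'|>\lambda$ are negligible too, since the coefficients are $O((\vartheta|m'|)^{-B})$ and $\vartheta\ge\lambda^{-1/2}$.

{\em Step 4: a test function.} Choose $T\asymp\lambda N^{19}$ with $\delta_jT\le1$ whenever $c_j\ne0$, and let
\[
g(t)=\psi(t/T)\sum_jc_je^{i(j+\phi_j)t}.
\]
We claim that $\|g\|_\infty\lesssim N^{1/2}$. The Fourier coefficients of $\chi_2$ have bounded $\ell^1$ norm. By \eqref{eq:sizes} it is thus enough to estimate
\[
S=\sum_j\chi_0(j/N)\chi_1(j{\bf h})e^{-i\lambda'\Theta(j/N,j{\bf h})}e^{ijx}
\qquad(x\in\RR,\ \lambda'\asymp\lambda).
\]
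Regard $\chi_0\chi_1e^{-i\lambda'\Theta}$ as a function on $(\RR/2\pi\ZZ)^r$. Its Fourier coefficient at $m=(m_1,m')$ is $O(\lambda^{-r/2}(1+|m|/\lambda)^{-r-1})$. This follows from stationary phase \cite[Ch.~VIII]{Stein} for $|m|\le C\lambda$, and from integration by parts for larger $m$.

Take a smooth $\chi_3$, supported in $[1/2,2]$ and equal to $1$ on the support of $\chi_0$. Insert $\chi_3(j/N)$ in $S$, expand, and sum over $j$. With $x_m=m_1/N+m'\cdot{\bf h}$ this gives
\[
|S|\lesssim\sum_{m\in\ZZ^r}\frac{\lambda^{-r/2}}{(1+|m|/\lambda)^{r+1}}\cdot\frac{N}{(1+N\dist(x+x_m,2\pi\ZZ))^2}.
\]
Let $m$ range over any cube of side $c\lambda$, with $c$ a small constant. The numbers $m_1/N$ then vary by at most $c\lambda^{1-r}$, so by \eqref{eq:dioph} the points $x_m$ are $1/N$-separated modulo $2\pi$. Summing cube by cube, we get $|S|\lesssim N\lambda^{-r/2}=N^{1/2}$, as claimed.

{\em Step 5: the lower bound.} Define $f$ by
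\[
\hat f(\omega)=\sum_j\chi_3(j/N)\chi_4(N^{19}(\omega-j)).
\]
Here $\chi_4$ is a fixed smooth function of compact support, chosen so that $\hat f=1$ within $N^{-19}$ of $j+\phi_j$ whenever $c_j\ne0$. The sum $\sum_j\chi_3(j/N)e^{ijt}$ has bounded $L^1$ norm over a period, so $\|f\|_1\lesssim1$. Also $\|f\|_\infty\lesssim N^{-18}$. With $P=\max(p,p')$ it follows that
\begin{equation}\label{eq:norms}
\|f\|_{P'}\|g\|_P\lesssim N^{-18/P}N^{1/2}T^{1/P}\asymp N^{1/2}(\lambda N)^{1/P}.
\end{equation}

Consider the coefficient of $c_j$ in $\frac1{2\pi}\int G(i\omega)\hat f(\omega)\overline{\hat g(\omega)}\,d\omega$. The region $|\omega-j-\phi_j|>N^{-19}$ contributes $O(\lambda^{-B})$ for every $B$, by the decay of $\hat\psi$. This remains true if $G\hat f$ is replaced by the bounded function $a(ij)/(i(\omega-j)+b(ij))$. On the complementary region \eqref{eq:peak} applies. By Plancherel's theorem the coefficient is therefore
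\[
a(ij)\int\psi(t/T)e^{-(b(ij)+i\phi_j)t}\,dt+O(N^{-10}).
\]
By \eqref{eq:ab} and \eqref{eq:sizes} its real part is $\gtrsim N^{-\alpha}$. The whole integral thus has modulus $\gtrsim N^{1-\alpha}\vartheta$.

Comparing this with \eqref{eq:norms}, and using $1/P=\frac12-\rho$, we see that any multiplier agreeing with $G(i\omega)$ on $[N/4,4N]$ has $M_p$ norm at least a constant times
\[
N^{\rho-\frac1r(\frac12-\rho)-\alpha-\frac1{2rn}}.
\]
For (i) take $k=0$. If $(s+1)^{-\gamma}G$ were $L^p$ stable, there would be such a multiplier of norm $O(N^\gamma)$, which is impossible if $n$ was chosen large enough. For (ii) take $k=\lceil\gamma rn\rceil$. Then $\alpha\ge\gamma$, and the exponent above is positive for large $n$.
\end{proof}

So $\gamma_r(p)$ cannot be lowered in Theorem \ref{thm:main} when $\rho\ge1/4$. If $r=1$ and $\rho\le1/4$, it is already zero. When the number of delays is unrestricted, we obtain the exact condition for all $1<p<\infty$.

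\begin{cor}\label{cor:universal}
For $1<p<\infty$ and $\gamma\ge0$ the following are equivalent:
\begin{enumerate}[(i)]
\item $(s+1)^{-\gamma}G$ is $L^p$ stable for every delay system $G\in H^\infty$;
\item every delay system $G$ with $(s+1)^\gamma G\in H^\infty$ is $L^p$ stable;
\item $\gamma\ge|1/2-1/p|$.
\end{enumerate}
For $p=1$ and $p=\infty$, statements (i) and (ii) hold if $\gamma>1/2$ and fail if $\gamma<1/2$.
\end{cor}

\begin{proof}
The case $p=2$ is trivial. If $0<\rho<1/2$, then $\gamma_r(p)<\rho$ for every $r$, while $\gamma_r(1)=\gamma_r(\infty)=1/2$. The positive assertions thus follow from Theorem \ref{thm:main}. If $\gamma<\rho$, apply Theorem \ref{thm:sharp} with $r$ large.
\end{proof}

\section{BIBO stability with commensurate delays}\label{sec:comm}

\subsection{A necessary and sufficient condition}

For commensurate delays, a transfer function in $H^\infty$ that tends to zero along the axis turns out to decay at least like $1/|s|$. This is faster than Theorem \ref{thm:main} requires. The description of the poles used below is the analogue of the Puiseux factorization of stable polynomials due to Bickel, Knese, Pascoe and Sola \cite{BKPS}.

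\begin{thm}\label{thm:comm}
For a delay system $G$ with commensurate delays the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ is the Laplace transform of a function in $L^1(0,\infty)$;
\item $G\in H^\infty$ and $G(i\omega)\to0$ as $|\omega|\to\infty$;
\item $(s+1)G\in H^\infty$.
\end{enumerate}
Furthermore, $G$ is BIBO stable if and only if $G\in H^\infty$ and $G(i\omega)$ is uniformly continuous on $\RR$.
\end{thm}

\begin{proof}
The implication (i)$\implies$(ii) is the Riemann--Lebesgue lemma, and (iii)$\implies$(i) is contained in Theorem \ref{thm:main}.

(ii)$\implies$(iii): We may assume that $G\not\equiv0$ and that the delays are integer multiples of $2\pi$. Replace $s$ by $i/x+\zeta$ in the polynomials of \eqref{eq:G}, and by $\zeta$ in the exponentials. This gives a quotient $\Gamma(x,\zeta)$ of entire functions on $\CC^2$ with $\Gamma(1/j,\zeta)=G(ij+\zeta)$ for integers $j\ne0$. By compactness it suffices to prove that $\Gamma(1/j,\zeta)=O(1/|j|)$ for imaginary $\zeta$ near a given $\zeta_*\in i\RR$.

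Near $(0,\zeta_*)$ write $\Gamma$ as a quotient of coprime germs. These have no common zero near that point, except possibly the point itself. Hence, for small $x\ne0$, the poles of $\Gamma(x,\cdot)$ in a small disc about $\zeta_*$ are exactly the determinations of finitely many convergent Puiseux series with constant term $\zeta_*$. When $x=1/j$ they all have negative real part.

Each series must therefore have a first term $cx^L$ that is not an imaginary multiple of an integer power of $x$. As the sign of $j$ and the determination vary, this term takes all the values $ce^{i\pi mL}|x|^L$ with $m\in\ZZ$. If $L\notin\ZZ$, these are the vertices of a regular polygon with at least three sides, centred at $0$. One of them would have positive real part, which is impossible. So $L$ is an integer, and it follows that $L$ is even and $\re c<0$. Thus every pole has the form
\[
\zeta=i\varphi(x)+x^L(c+o(1)),
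\]
with $\varphi$ a real polynomial.

For each such series write $\Gamma(x,i\varphi(x)+x^Lw)=x^eF_1(x,w)/F_2(x,w)$, where $e\in\ZZ$, and $F_1$, $F_2$ are entire and do not vanish identically on $x=0$. By (ii) and Poisson's formula, $G(s)\to0$ as $|s|\to\infty$ in the strip $0\le\re s\le1$. Taking $x=1/j$ and a generic $w\in\CC_+$, we see that $e\ge1$. Hence $\Gamma=O(|x|)$ on any circle $|w-c|=\eps$ that avoids the zeros of $F_2(0,\cdot)$; we take $\eps<|\re c|$. The same reasoning, with no substitution, gives $\Gamma=O(|x|)$ on a suitable small circle about $\zeta_*$.

Let $x=1/j$ be small. From the disc bounded by this last circle remove the discs corresponding to $|w-c|\le\eps$. They lie in the left half-plane and contain all the poles in their interiors. The maximum principle on what remains gives the required bound.

For the final assertion, the Fourier transform of a finite measure is uniformly continuous. Conversely, let $G\in H^\infty$ be uniformly continuous on the axis. Regard $U$ and $D$ as polynomials in $s$ whose coefficients are polynomials in $e^{-2\pi s}$. Since $G$ is bounded, the degree of $U$ is at most that of $D$. So as $|j|\to\infty$ we have $G(ij+\zeta)\to R(e^{-2\pi\zeta})$ outside a discrete set, where $R$ is rational.

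The function $R$ is bounded on the unit disc, so it has no poles in the closed disc. Thus $G_\infty(s)=R(e^{-2\pi s})$ is the Laplace transform of a finite measure. On the axis $G-G_\infty$ is uniformly continuous, and its integer translates tend to zero almost everywhere. Hence it tends to zero at infinity. It is a delay system satisfying (ii), and therefore (i).
\end{proof}

The proof shows that if $G_\infty=0$, then BIBO stability is equivalent to $(s+1)G\in H^\infty$. For such systems, tests for $H^\infty$ stability like those of \cite{BFP,NB} become tests for BIBO stability.

\subsection{Examples}

\begin{ex}{\rm
Let $A$ be a matrix of spectral radius $1$, and let $m$ be the size of its largest Jordan block with an eigenvalue $\lambda$ on the unit circle. For $h>0$ and an integer $k\ge0$ consider
\[
G_k(s)=(s+1)^{-k}\big((s+1)I+se^{-sh}A\big)^{-1}=(s+1)^{-k-1}(I+zA)^{-1},
\]
where $z=se^{-sh}/(s+1)$. On $\overline{\CC_+}$ we have $1-|z|^2\ge|s+1|^{-2}$, with equality on the axis. Also $\|(I+zA)^{-1}\|\lesssim(1-|z|)^{-m}$, and the two sides are comparable along the unbounded sequence of points of the axis at which $z\lambda<0$. So $G_k$ is $H^\infty$ stable if and only if $k\ge2m-1$.

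Since $G_k$ tends to zero along vertical lines in $\CC_+$, its periodic part $G_\infty$ vanishes. By Theorem \ref{thm:comm} it is BIBO stable if and only if $k\ge2m$. The case $A=1$, $h=1$ is the family $(s+1)^{-k}(s+1+se^{-s})^{-1}$ considered in \cite{PB,AbP}, which is thus BIBO stable exactly when $k\ge2$.
}\end{ex}

\begin{ex}{\rm
Take $r=2$, $p=\infty$ and $0<\gamma<1/2$ in Theorem \ref{thm:sharp}(ii). After a change of time unit we obtain a real neutral system with delays in $\ZZ+\ZZ\sqrt2$. Its characteristic roots all have negative real part, and its transfer function is $O((1+|s|)^{-\gamma})$ on $\overline{\CC_+}$. In particular it is uniformly continuous on the axis and vanishes at infinity, yet it is not BIBO stable. So the hypothesis of commensurate delays cannot be dropped from Theorem \ref{thm:comm}.
}\end{ex}

\end{document}
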